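\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bq}{\boldsymbol q}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\ba}{\boldsymbol a}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\be}{\boldsymbol e}
\newcommand{\bg}{\boldsymbol g}
\newcommand{\bh}{\boldsymbol h}
\newcommand{\br}{\boldsymbol r}
\newcommand{\bxi}{\boldsymbol \xi}
\newcommand{\sel}{\hat{\boldsymbol \xi}^1}
\newcommand{\EMD}{\widetilde{\rm EM}_1}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\title{Sharp concentration and exact recovery for EM-based iterations on the query-value model}
\author{Claude}
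\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the query-value model of multiple instance regression, each of $m$ bags holds $n$ Gaussian instances in $\R^d$. A query vector selects one instance and a value vector labels it. Levien showed that the value estimate from a random assignment is within $\epsilon$ of its limit once $m\gtrsim d(\ln n)^6/\epsilon^2$. This gives approximate recovery in one step of linearized EM-DD from $dn^2(\ln n)^6$ bags when the two vectors are aligned. The later steps were left open. We determine the error of the value estimate up to absolute constants, and find that the optimal power of $\ln n$ is one. We then analyze the whole trajectory in the aligned case, without resampling. From a random assignment it reaches the true assignment exactly once $m\gtrsim n^2(\ln n+d(\ln\ln n)^2/\ln n)$. With $2\alpha dn^2\ln n$ bags this takes $n^{(\sqrt{1+\alpha}-\sqrt\alpha)^2+o(1)}$ steps. Finally, for every angle between query and value, a spectral start followed by an explicit EM schedule recovers the value vector and all active instances exactly from $O(dn/\ln n)$ bags. In the aligned case $O(dn/(\ln n)^2)$ bags suffice.
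\end{abstract}

\section{Introduction}

Multiple instance learning began with the prediction of drug activity, where one measurement describes a molecule with many conformations \cite{DLL}. The data are sets of feature vectors, called bags, with one label for each set. In multiple instance regression (MIR) the label is a real number produced by a single unobserved \emph{active instance} \cite{RP}. Classical methods such as EM-DD alternate between guessing the active instances and fitting a model to them \cite{ZG}, while recent ones use attention pooling \cite{ITW}.

Levien \cite{Lev} studied a model that connects the two approaches. A bag with instances $\bx_1,\dots,\bx_n\in\R^d$ has the label
\[
y=\bx_{\operatorname{argmax}_j\bx_j\cdot\bq^*}\cdot\bv^*,
\]
where the \emph{query} $\bq^*$ and the \emph{value} $\bv^*$ are unknown. That paper derives a family ${\rm EM}_\kappa$ of hard assignment iterations, together with a linearized form $\EMD$ of EM-DD.

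Its main result \cite[Theorem 4.6]{Lev} concerns least squares on a random assignment with a prescribed fraction of correct choices. For Gaussian instances, the estimate is within $O(\epsilon)$ of an explicit vector when the number of bags is $m\gtrsim d(\ln n)^6/\epsilon^2$. If $\bq^*$ and $\bv^*$ are aligned, one step of $\EMD$ is therefore approximately correct when $m\gtrsim dn^2(\ln n)^6$. The argument stops after that step, because later assignments depend on the data. The dynamics and the choice of $\kappa$ are both posed there as open problems.

We prove the optimal form of this theorem and extend the analysis to assignments chosen by the algorithm. This leads to exact recovery from far fewer bags. The table gives the number of bags needed, up to constants, for large $n$ and fixed confidence.

\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Goal & Levien \cite{Lev} & This paper\\
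\midrule
Value estimate within $\epsilon$ of its limit & $d(\ln n)^6/\epsilon^2$ & $d\ln n/\epsilon^2$ (optimal)\\
One step of $\EMD$ nearly correct, aligned & $dn^2(\ln n)^6$ & threshold at $dn^2(\ln n)^2$\\
Exact recovery by $\EMD$, aligned & not proved & $n^2\ln n+dn^2(\ln\ln n)^2/\ln n$\\
Exact recovery by staged EM, any angle & not proved & $dn/\ln n$\\
Exact recovery by staged EM, aligned & not proved & $dn/(\ln n)^2$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Organization and contributions}

\begin{itemize}
\item Section~\ref{sec:em} recalls the iterations of \cite{Lev} and defines a staged method, in which two spectral steps precede ${\rm EM}_\kappa$ with geometrically decreasing $\kappa$.
\item Section~\ref{sec:value} gives matching upper and lower bounds for the error of the value estimate, including its dependence on the match fraction and the angle (Theorem~\ref{thm:value}).
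\item Sections~\ref{sec:angle} and~\ref{sec:full} show that $\EMD$ follows a scalar recursion, uniformly over its starting point. This yields a basin of exact recovery (Theorem~\ref{thm:basin}) and the exponent of the running time from a random assignment (Theorem~\ref{thm:random}).
\item Section~\ref{sec:unaligned} proves exact recovery at every angle, from a number of bags that is linear in $d$ and sublinear in $n$ (Theorem~\ref{thm:staged}).
\end{itemize}
All proofs are in Appendix~\ref{app:proofs}.

\subsection{Related work}

\subsubsection{MIR with Gaussian instances}
Linear MIR is hard in the worst case \cite{Cha}. Gupta and Saket \cite{GS} treat Gaussian bags whose active instance is chosen uniformly at random, and reach error $\epsilon$ with roughly $dn^2\ln n/\epsilon^2$ bags. Levien and GrandPre \cite{LG} study gradient flow for softmax pooling with a planted instance, when $\ln n$ is proportional to $d$. Neither work analyzes the trajectory of hard EM under extremal selection.

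\subsubsection{Other extremal regression problems}
The query-value model is the hard limit of the maximum-correlation single-location model of Duranthon et al.\ \cite{Dur}, and is a sequence multi-index model in the sense of \cite{Tro}. The sample complexity analyses in those papers take $d\to\infty$ with sequences of bounded length. Our concern is the dependence on $n$. The probability that two correlated Gaussian vectors have the same argmax, which drives our recursion, is familiar from MAX-$k$-CUT and the noise stability of plurality. Its exponent is known \cite{dK,KKMO}, and we include a short proof of a form that is uniform in the correlation.

\subsubsection{Statistical guarantees for alternating methods}
Comparing a sample iteration uniformly with a population map follows Balakrishnan, Wainwright and Yu \cite{BWY}. A spectral start followed by alternating minimization is standard in mixed regression \cite{YCS}. It has been analyzed without resampling for phase retrieval \cite{Wal} and max-affine regression \cite{GPGR}. Our local argument uses the same idea of controlling all small subsets of rows, as does \cite{BJK}. Our first spectral matrix is that of principal Hessian directions \cite{Li}, trimmed in the spirit of \cite{CC}. Reweighting Gaussian data around a rough estimate also appears in halfspace learning \cite{DKS}.

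\section{EM-based assignment iterations}\label{sec:em}

\subsection{Notation}
Throughout, $n\ge2$, $m>d\ge3$ and
\[
L=1+\ln n .
\]
We write $\|\cdot\|$ for the Euclidean or spectral norm and $\theta_{\ba,\bb}$ for the angle between two vectors. The positive constants $c,C$ are absolute, while $c_\delta,C_\delta$ depend only on a failure probability $\delta\in(0,1/2)$. All may change from line to line.

An assignment is a vector $\bxi\in[n]^m$. The matrix $X(\bxi)$ has rows $\bx^k_{\xi_k}$, and $\bar\bx_{\bxi}$ is their mean. We put $\hat\Sigma(\bxi,\bxi')=X(\bxi)^TX(\bxi')/m$. Ties in an argmax go to the smallest index.

\subsection{Query-value model}
The instances $\bx^k_j$, for $k\in[m]$ and $j\in[n]$, are i.i.d.\ ${\rm Normal}(0,I_d)$, and
\[
\xi^*_k=\operatorname{argmax}_j\bx^k_j\cdot\bq^*,\qquad \by=X(\bxi^*)\bv^*,\qquad \|\bq^*\|=\|\bv^*\|=1 .
\]
Write $u=\bq^*\cdot\bv^*$ and $\bv_\perp=\bv^*-u\bq^*$. The model is \emph{aligned} if $u=1$. Bag $k$ is \emph{matched} by $\bxi$ if $\xi_k=\xi_k^*$, and $f(\bxi)$ is the fraction of matched bags.

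\subsection{Assignment, query and value updates}
The maps of \cite{Lev} are
\begin{gather*}
\hat\bv(\bxi)=\operatorname{argmin}_{\bv}\|\by-X(\bxi)\bv\|^2,\qquad
\hat\bq_a(\bxi)=\bar\bx_{\bxi}/\|\bar\bx_{\bxi}\|,\\
\hat\xi^\kappa_k(\bq,\bv)=\operatorname{argmax}_j\big[\kappa\,\bx^k_j\cdot\bq-(1-\kappa)(y_k-\bx^k_j\cdot\bv)^2\big].
\end{gather*}
For $\kappa=1$ the assignment depends only on the direction of $\bq$, and we write it as $\sel(\bq)$. The $\EMD$ iteration is
\[
\bxi^{(t+1)}=\sel\big(\hat\bv(\bxi^{(t)})\big).
\]
Almost surely every $X(\bxi)$ has full column rank. In particular $\hat\bv(\bxi^*)=\bv^*$, so finding $\bxi^*$ recovers the value vector exactly.

All methods in this paper are equivariant under rescaling the labels, so the normalization of $\bv^*$ loses nothing. Moreover, $\hat\bv$ and $\EMD$ are equivariant under invertible linear maps of the instances. Theorems~\ref{thm:value}, \ref{thm:basin} and~\ref{thm:random} therefore hold for any unknown covariance $\Sigma\succ0$, with lengths and angles taken in the inner product $\ba^T\Sigma\bb$. The staged method below uses whitened instances, so for it we assume that $\Sigma$ is known.

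\subsection{A staged method}\label{sec:staged}
Let $\ell=C_0L$, where $C_0$ is a sufficiently large constant depending on $\delta$. The \emph{staged iteration} from a vector $\bw$ starts at $\bxi^{(0)}=\sel(\bw)$ and continues with
\begin{equation}\label{eq:schedule}
\bxi^{(t+1)}=\hat{\bxi}^{\kappa_t}\big(\hat\bq_a(\bxi^{(t)}),\hat\bv(\bxi^{(t)})\big),\qquad
\frac{\kappa_t}{1-\kappa_t}=\eta_t:=2^{-t-1}\ell^{-10}\|\hat\bv(\bxi^{(0)})\|^2 .
\end{equation}

We find $\bw$ spectrally. Given $\bz\in\R^d$ and $m'$ bags with mean label $\bar y$, define the weights
\[
a_{kj}=(y_k-\bar y)\,e^{\bz\cdot\bx^k_j-\|\bz\|^2/2}.
\]
Obtain $(\tilde a_{kj})$ by setting the $d$ weights of largest magnitude to zero, and let
\[
H(\bz)=\frac1{m'}\sum_{k,j}\tilde a_{kj}\big[(\bx^k_j-\bz)(\bx^k_j-\bz)^T-I\big].
\]
For a symmetric matrix $H$, let $\lambda_+$ and $\lambda_-$ be its largest and smallest eigenvalues, and let $\bb_\pm$ be corresponding eigenvectors scaled to length $|\lambda_\pm|^{1/2}$. Let $\mathcal C(H)$ consist of the nonzero vectors among the four $\pm\bb_+\pm\bb_-$, normalized to unit length. The \emph{staged method} has three steps.
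\begin{enumerate}
\item Compute $H(\boldsymbol0)$ from the first $\lfloor m/2\rfloor$ bags.
\item For each $\bw'\in\mathcal C(H(\boldsymbol0))$, compute $H(\bw'/2)$ from the other bags. The sets $\mathcal C(H(\bw'/2))$ supply at most $16$ candidates $\bw$.
\item From each candidate, run \eqref{eq:schedule} on all bags for $\lceil C\ln(mn)\rceil$ steps. Return a final assignment with the smallest least squares residual.
\end{enumerate}

\section{Results for many bags}

\subsection{Preliminaries}
The first lemma is standard. It follows from the Hoeffding and Bernstein inequalities on a $1/4$-net of the sphere \cite[Sections 2.6, 2.8 and 4.4]{Ver}.

\begin{lem}\label{lem:conc}
Let $\bz_i\in\R^d$ be independent and centered, with sub-Gaussian norms bounded by an absolute constant. For fixed weights $\ba=(a_i)$ and $t\ge1$, with probability at least $1-e^{-t}$,
\[
\Big\|\sum_ia_i\bz_i\Big\|\le C\|\ba\|\sqrt{d+t},\qquad
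\Big\|\sum_ia_i(\bz_i\bz_i^T-\E\bz_i\bz_i^T)\Big\|\le C\|\ba\|\sqrt{d+t}+C\|\ba\|_\infty(d+t).
\]
\end{lem}

Let $M$ be the maximum of independent standard normals $Z_1,\dots,Z_n$, and put $\mu=\E M$ and $s=\E M^2$. We use the following classical facts:
\begin{equation}\label{eq:max}
\mu\ge\pi^{-1/2},\qquad \mu^2\sim s\sim2\ln n,\qquad \E e^{t(M-\mu)}\le e^{t^2/2},\qquad \E(M-\mu)^4\le C/L^2 .
\end{equation}
The first comes from the value at $n=2$, and the third is Gaussian concentration \cite{BLM}. The others follow from convergence of moments in the Gumbel limit \cite{Pic}. In particular $\mu^2\asymp s\asymp L$ for all $n\ge2$.

One function controls both the gaps below the maximum and the signal in $H(\bz)$, namely
\[
\Psi(x)=\E e^{xM-x^2/2}.
\]
For an inactive instance $\bx_j$ of a bag, define its \emph{score gap} $\Delta=(\bx_{\xi^*}-\bx_j)\cdot\bq^*\ge0$ and its \emph{label gap} $D=(\bx_{\xi^*}-\bx_j)\cdot\bv^*$.

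\begin{lem}\label{lem:psi}
\begin{enumerate}
\item[(a)] $\Psi(x)=n\bbP(Z_1+x>\max_{j\ge2}Z_j)\le e^{\mu x}$. For $x\ge0$, the expected number of inactive instances in a bag with $\Delta\le x$ is $\Psi(x)-1$.
\item[(b)] On $[0,1]$ we have $\Psi'\le C\sqrt L\,e^{\mu x}$ and $|\Psi''|\le CLe^{\mu x}$. On $[0,1/2]$ we have $\Psi'\ge c\sqrt L\,e^{\mu x}$.
\item[(c)] For $t>0$, a bag has an inactive instance with $\Delta\le t$ with probability at most $C\sqrt L\,t$. The same bound holds for having one with both $\Delta\le L^{-1/2}$ and $|D|\le t$.
\end{enumerate}
\end{lem}

\subsection{The value vector}\label{sec:value}
For a match fraction $f$, put
\[
\omega=\frac{n-s}{n-1},\qquad \beta=fs+(1-f)\omega,\qquad \varphi=1-\frac{1-f}{\beta},\qquad \bar\bv_f=u\varphi\,\bq^*+f\bv_\perp .
\]
The vector $\bar\bv_f$ is the limit $\bar A(f)^{-1}\bar B(f)\bv^*$ identified in \cite{Lev}. The fluctuations around it are governed by
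\[
\sigma^2=(1-f)(1+u^2L).
\]

\begin{thm}\label{thm:value}
Let $f\in[0,1]$ with $fm$ an integer, and let $\bxi$ be uniform among the assignments with $f(\bxi)=f$. Let $t\ge1$ and $m\ge C(d+t)$. With probability at least $1-e^{-t}$,
\[
\|\hat\bv(\bxi)-\bar\bv_f\|\le C\sqrt{\Big(\sigma^2+\frac tm\Big)\frac{d+t}m}.
\]
If also $t\le\min\{d,c(1-f)m\}$, then with probability at least $1-e^{-t}$,
\[
c\,\sigma\sqrt{d/m}\le\|\hat\bv(\bxi)-\bar\bv_f\|\le C\sigma\sqrt{d/m}.
\]
\end{thm}

For fixed $f<1$ and small $\epsilon$, the error is thus of order $\epsilon$ at $m\asymp d(1+u^2\ln n)/\epsilon^2$. Of the six logarithms in \cite[Theorem 4.6]{Lev}, five can always be removed. The sixth is necessary for fixed $u\ne0$, and disappears when the query and value are orthogonal.

\subsection{An angle formula for every step of $\EMD$}\label{sec:angle}
For $\theta\in[0,\pi/2]$, let $(Z_j,Z'_j)_{j\le n}$ be independent standard Gaussian pairs with correlation $\cos\theta$. Define
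\[
p(\theta)=\bbP(\operatorname{argmax}Z=\operatorname{argmax}Z'),\qquad
K(\theta)=\E[\max Z\,\max Z'],\qquad
\gamma(\theta)=\arctan\frac{s\,p(\theta)\sin\theta}{K(\theta)}.
\]

\begin{lem}\label{lem:p}
We have $\mu^2\le K\le s$ and
\[
cL^{-1}n^{-\tan^2(\theta/2)}\le p(\theta)\le n^{-\tan^2(\theta/2)},\qquad
\tfrac12\theta\,p(\theta)\le\gamma(\theta)\le\min\{\theta,Cp(\theta)\}.
\]
Moreover, $p(\theta)\to1$ whenever $\theta\sqrt L\to0$.
\end{lem}

One step of $\EMD$ reduces the angle to $\bv^*$ by about $\gamma(\theta)$. The next lemma shows this for all directions at once, so it applies to iterates that depend on the data. Its error term
\[
\varepsilon_m=L\sqrt{\frac{d\ln(emn/d)}m}
\]
is decreasing in $m$.

\begin{lem}\label{lem:uniform}
Suppose $\varepsilon_m\le c_\delta$. With probability at least $1-\delta$, the following holds for every $\bw\ne\boldsymbol0$, with $\bxi=\sel(\bw)$. First, $\hat\Sigma(\bxi,\bxi)\succeq I/4$. Second, if $u=1$ and $\theta=\theta_{\bw,\bv^*}\le\pi/2$, then
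\[
\big|\theta_{\hat\bv(\bxi),\bv^*}-(\theta-\gamma(\theta))\big|\le C_\delta\varepsilon_m,\qquad |f(\bxi)-p(\theta)|\le C_\delta\varepsilon_m .
\]
\end{lem}

\subsection{Implications for the full iteration}\label{sec:full}
Because of the error term, the angle formula alone gives only approximate recovery. Near the truth, however, only the few mismatched bags contribute to the regression error, and the iterations contract.

\begin{lem}\label{lem:local}
Let $m\ge d\ell^{10}$. With probability at least $1-\delta$, both statements hold for all $\bw$.
\begin{enumerate}
\item[(a)] If $u=1$ and $\|\bw-\bv^*\|\le\ell^{-5}$, then $\EMD$ started at $\sel(\bw)$ has $\bxi^{(t)}=\bxi^*$ for all $t\ge C\ln(mn)$.
\item[(b)] For any $u$, if $\|\bw-\bq^*\|\le\ell^{-10}$, then the staged iteration from $\bw$ has $\bxi^{(t)}=\bxi^*$ for all $t\ge C\ln(mn)$.
\end{enumerate}
\end{lem}

\begin{thm}\label{thm:basin}
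Let $u=1$, $\bar\theta\in[0,\pi/2]$ and $N=n^{\tan^2(\bar\theta/2)}$. Suppose $m\ge C_\delta\,dL^{15}N^2$. With probability at least $1-\delta$, for every $\bw$ with $\theta_{\bw,\bv^*}\le\bar\theta$, the $\EMD$ iteration started at $\sel(\bw)$ reaches $\bxi^*$ within $C_\delta(L^2N+\ln m)$ steps and stays there.
\end{thm}

For example, $dn^{2/3}$ bags, up to logarithms, put every start within $60^\circ$ of $\bv^*$ in the basin. We next consider the initialization used in \cite{Lev}.

\begin{thm}\label{thm:random}
Let $u=1$. Run $\EMD$ from $\bxi^{(0)}\sim{\rm Uniform}([n]^m)$, and let $T$ be the first $t$ with $\bxi^{(t)}=\bxi^*$.
\begin{enumerate}
\item[(a)] If $m\ge C_\delta\,n^2\big(L+d(\ln L)^2/L\big)$, then $T\le C_\delta(n+\ln m)$ with probability at least $1-\delta$.
\end{enumerate}
Now let $n,d\to\infty$, with $\alpha_n=m/(2dn^2\ln n)$ bounded away from zero. The following limits hold in probability.
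\begin{enumerate}
\item[(b)] $f(\bxi^{(1)})\to1$ if $\alpha_n/\ln n\to\infty$, and $f(\bxi^{(1)})\to0$ if $\alpha_n/\ln n\to0$.
\item[(c)] If $\alpha_n\to\alpha\in(0,\infty)$ and $\ln d\le n^{o(1)}$, then
\[
\frac{\ln T}{\ln n}\to\big(\sqrt{1+\alpha}-\sqrt\alpha\big)^2 .
\]
\end{enumerate}
\end{thm}

There are thus three different scales. One step matches almost all bags above $dn^2(\ln n)^2$. At the scale $dn^2\ln n$, the number of steps is a power of $n$ whose exponent varies continuously between $0$ and $1$. For $d\gg\ln n$, exact recovery persists even with $o(dn^2)$ bags.

\subsection{Recovery when query and value are unaligned}\label{sec:unaligned}
A random assignment discards all but one instance of each bag, whereas $H(\bz)$ uses them all. Its population version is a quadratic form with $\bq^*$ as a linear factor, whatever the angle. Put $\varsigma^2=1-u^2+1/L$.

\begin{lem}\label{lem:spectral}
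\begin{enumerate}
\item[(a)] For each fixed $\bz$ with $\|\bz\|\le1/2$, there is a deterministic vector $\br=\br(\bz)$ such that
\[
\E\big\|H(\bz)-\bq^*\br^T-\br\bq^{*T}\big\|\le C\varsigma\sqrt{dn/m'} .
\]
It satisfies $\|\br(\boldsymbol0)\|\ge\mu/2$, and $\|\br(\bz)\|\ge ce^{\mu/4}$ if $\bz\cdot\bq^*\ge1/4$.
\item[(b)] Let $H$ be symmetric, $\br\ne\boldsymbol0$ and $\epsilon\le c$. If $\|H-\bq^*\br^T-\br\bq^{*T}\|\le\epsilon\|\br\|$, then some element of $\mathcal C(H)$ is within $C\sqrt\epsilon$ of $\bq^*$.
\end{enumerate}
\end{lem}

The first spectral step only has to come within $60^\circ$ of $\bq^*$. Tilting in that direction raises the signal to order $e^{\mu/4}$ or more, which exceeds every power of $L$, while the noise bound is unchanged. The second step is then accurate enough for Lemma~\ref{lem:local}(b).

\begin{thm}\label{thm:staged}
Let the angle between $\bq^*$ and $\bv^*$ be arbitrary and unknown. If
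\[
m\ge C_\delta\,\frac{dn}{L}\Big(\sin^2\theta_{\bq^*,\bv^*}+\frac1L\Big),
\]
then with probability at least $1-\delta$ the output $\bxi$ of the staged method satisfies
\[
\bxi=\bxi^*,\qquad \hat\bv(\bxi)=\bv^*,\qquad \|\hat\bq_a(\bxi)-\bq^*\|\le C_\delta\sqrt{d/(mL)} .
\]
The method uses at most five $d\times d$ eigendecompositions and $O(\ln(mn))$ EM steps.
\end{thm}

\section{Conclusion}
The value estimate from a random assignment has error of order $\sqrt{(1-f)(1+u^2\ln n)d/m}$. A uniform version of this concentration, combined with local contraction, describes $\EMD$ from its first step to exact recovery. A spectral start and a decreasing schedule for $\kappa$ remove the alignment assumption and save more than a factor of $n$ in the number of bags.

The results are for noiseless labels and Gaussian instances. The constants in the recovery theorems are large, and we have not optimized the powers of $\ell$. Theorem~\ref{thm:value} and Theorem~\ref{thm:random}(b,c) are two-sided, whereas the bag counts in Theorems~\ref{thm:basin}, \ref{thm:random}(a) and~\ref{thm:staged} are only shown to be sufficient. Whether an efficient method can succeed with $dn^{1-c}$ bags is not settled here.

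\appendix
\section{Notation}

\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
$m,\ n,\ d$ & Numbers of bags, instances per bag and features\\
$L,\ \ell$ & $1+\ln n$ and $C_0L$\\
$u,\ \bv_\perp$ & $\bq^*\cdot\bv^*$ and $\bv^*-u\bq^*$\\
$\mu,\ s,\ \Psi(x)$ & $\E M$, $\E M^2$ and $\E e^{xM-x^2/2}$\\
$\Delta,\ D$ & Score gap and label gap of an inactive instance\\
$p,\ \gamma$ & Match probability and rotation angle of one step\\
$\sigma,\ \varepsilon_m,\ \varsigma$ & Noise scales of Sections~\ref{sec:value}, \ref{sec:angle} and~\ref{sec:unaligned}\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}\label{app:proofs}
When we intersect a fixed number of events, we adjust constants without comment so that the total failure probability is as stated. The letter $g$ denotes an independent standard normal.

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
(a) Shifting $Z_1$ by $x$ multiplies the density by $e^{xZ_1-x^2/2}$. By symmetry,
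\[
\bbP\Big(Z_1+x>\max_{j\ge2}Z_j\Big)=\E\big[e^{xZ_1-x^2/2}1\{Z_1=M\}\big]=\Psi(x)/n .
\]
The upper bound follows from \eqref{eq:max}. For $x\ge0$, the event on the left says that instance $1$ is active or has score gap below $x$. Summing over instances gives the count.

(b) Differentiating gives
\[
\Psi'=\E\big[(M-x)e^{xM-x^2/2}\big],\qquad \Psi''=\E\big[((M-x)^2-1)e^{xM-x^2/2}\big].
\]
The upper bounds follow from Cauchy--Schwarz and \eqref{eq:max}. Increasing functions of $M$ are positively correlated, so $\Psi'\ge(\mu-x)\Psi$. Jensen's inequality gives $\Psi\ge e^{\mu x-x^2/2}$. Finally, $\mu-1/2\ge c\sqrt L$ because $\mu\ge\pi^{-1/2}>1/2$.

(c) By (b), $\Psi'\le C\sqrt L$ on $[0,L^{-1/2}]$. This gives the first bound, which is trivial for $t>L^{-1/2}$. Given all scores $\bx_j\cdot\bq^*$, a label gap is distributed as $u\Delta+\sqrt{2(1-u^2)}\,g$. The expected number of instances in the second claim is therefore
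\[
\int_0^{L^{-1/2}}\Psi'(x)\,\bbP\big(|ux+\sqrt{2(1-u^2)}\,g|\le t\big)\,dx .
\]
If $u^2\le1/2$, the probability is at most $Ct$. Otherwise, for each value of $g$, the admissible $x$ form an interval of length at most $Ct$. In both cases the integral is at most $C\sqrt L\,t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
The set of matched bags is uniform and independent of the data. We condition on it, after which the bags are independent. Write the $k$th row of $X=X(\bxi)$ and its label as
\[
\bx_k=a_k\bq^*+\bg_k,\qquad y_k=uM_k+\bg_k^*\cdot\bv_\perp .
\]
Here $M_k$ is the largest score, and $\bg_k,\bg^*_k$ are standard Gaussian on the orthogonal complement of $\bq^*$, independent of the scores.

In a matched bag, $a_k=M_k$ and $\bg_k=\bg_k^*$. In a mismatched bag, $\bg_k$ and $\bg_k^*$ are independent, and $a_k$ is a uniformly chosen non-maximal score. Its density is at most twice the standard normal density. The identities $\E\sum Z_j^2=n$ and $\E[M\sum Z_j]=1$, the latter by Gaussian integration by parts, give $\E a_k^2=\omega$ and $\E a_kM_k=\omega-1$, as in \cite[Lemma 4.3]{Lev}. Since $\omega>0$ and $\omega\to1$ as $n\to\infty$, we have $\omega\asymp1$ and $\beta\ge c$.

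\emph{The residual.} The vector $\be=\by-X\bar\bv_f$ has entries
\[
e_k=u(M_k-\varphi a_k)+(\bg_k^*-f\bg_k)\cdot\bv_\perp ,
\]
and the moments above give $\E X^T\be=\boldsymbol0$. Let $\lambda_k=1-f$ for matched bags and $\lambda_k=1$ for the others, so that $\sum\lambda_k^2\le2(1-f)m$. Since $|1-\varphi|\le C(1-f)$,
\begin{equation}\label{eq:res}
\|e_k-\E e_k\|_{\psi_2}\le C\lambda_k,\qquad |\E e_k|\le C\lambda_k|u|\sqrt L,\qquad \|\E\be\|^2\le Cm\sigma^2 .
\end{equation}

\emph{The design.} Let $\bar A=\E X^TX/m=I+(\beta-1)\bq^*\bq^{*T}$. Put $\tilde X=X\bar A^{-1/2}$ and $\tilde A=\tilde X^T\tilde X/m$. Then
\begin{equation}\label{eq:ols}
\hat\bv(\bxi)-\bar\bv_f=\bar A^{-1/2}\tilde A^{-1}\tilde X^T\be/m .
\end{equation}
The rows of $\tilde X$ have means $\zeta_k\bq^*$, where $\zeta_k=\E a_k/\sqrt\beta$, and their centered parts have bounded sub-Gaussian norm. We have $\sum\zeta_k^2\le m$. Since $f\mu^2\le\beta$, we also have $\sum\zeta_k^2\lambda_k^2\le C(1-f)m$. Split each row into its mean and its centered part, and apply both bounds of Lemma~\ref{lem:conc}. This gives
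\begin{equation}\label{eq:design}
\|\tilde A-I\|\le C\sqrt{(d+t)/m}\le1/2 .
\end{equation}

\emph{Upper bound.} Let $V$ be a plane containing $\bq^*$ and $\bv^*$, with an orthonormal basis that includes $\bq^*$. Let $z_k$ be the coordinate of the $k$th row of $\tilde X$ along one of the two basis vectors, and let a prime denote centering. Since $\sum z_ke_k$ has mean zero,
\[
\sum z_ke_k=\sum(\E z_k)e_k'+\sum z_k'\,\E e_k+\sum(z_k'e_k'-\E z_k'e_k').
\]
The first two sums are sub-Gaussian with variance proxy $Cm\sigma^2$. The terms of the third have sub-exponential norm at most $C\lambda_k$. By the Hoeffding and Bernstein inequalities, $|\sum z_ke_k|\le C(\sigma\sqrt{mt}+t)$.

Bernstein's inequality and \eqref{eq:res} also give $\|\be\|^2\le C(m\sigma^2+t)$. Let $P$ be the projection onto $V^\perp$. The vectors $P\bx_k$ are standard Gaussian and independent of $\be$. Hence $\|P\tilde X^T\be\|=\|\be\|\chi$, where $\chi^2$ is chi-squared with $d-2$ degrees of freedom. Altogether,
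\begin{equation}\label{eq:score}
\|\tilde X^T\be\|\le C\sqrt{(m\sigma^2+t)(d+t)} .
\end{equation}
With \eqref{eq:ols} and \eqref{eq:design}, this proves both upper bounds.

\emph{Lower bound.} In a mismatched bag, $\E(M_k-\varphi a_k)^2\ge s-(\omega-1)^2/\omega$. The right side is positive for every $n$, because $M_k$ is not a multiple of $a_k$, and it is asymptotic to $2\ln n$. Therefore
\[
\E e_k^2\ge c(1+u^2L),\qquad \E e_k^4\le C(1+u^2L)^2 .
\]
By the Paley--Zygmund inequality, $e_k^2\ge c(1+u^2L)$ with probability at least $c$. A Chernoff bound gives $\|\be\|^2\ge cm\sigma^2$ except with probability $e^{-c(1-f)m}$. Also, $\chi^2\ge cd$ except with probability $e^{-d}/10$, if $c$ is small. Since $P\bar A^{-1/2}=P$, equations \eqref{eq:ols}--\eqref{eq:score} give, for the stated range of $t$,
\[
\|\hat\bv(\bxi)-\bar\bv_f\|\ge\frac{\|\be\|\chi}m-\|\tilde A^{-1}-I\|\frac{\|\tilde X^T\be\|}m\ge c\sigma\sqrt{\frac dm}-C\sigma\frac dm .
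\]
The first term dominates when $m\ge Cd$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:p}]
Put $\rho=\cos\theta$, so that $2/(1+\rho)=1+\tan^2(\theta/2)$. Gaussian hypercontractivity gives
\[
\bbP(Z\in A,\ Z'\in A)\le\bbP(Z\in A)^{2/(1+\rho)}
\]
for every Borel set $A$ \cite[Chapter 11]{OD}. Apply this to the $n$ sets on which a given coordinate is largest. Summing gives the upper bound on $p$.

For the lower bound, let $t=\sqrt{2\ln(4n)}$. With probability at least $1/2$, all $Z_j$ and $Z'_j$ with $j\ge2$ are below $t$. Hence $p\ge\frac n2\bbP(Z_1>t,Z_1'>t)$. Write $Z_1$ and $Z_1'$ as $\cos(\theta/2)U\pm\sin(\theta/2)W$, with $U,W$ independent standard normals. Both exceed $t$ if $|W|\le1/t$ and $U>(t+1/t)/\cos(\theta/2)$. Since $\bbP(U>x)\ge ce^{-x^2/2}/x$ for $x\ge1$, this event has probability at least $ct^{-2}(4n)^{-1-\tan^2(\theta/2)}$. The lower bound follows.

The Hermite expansion of the maximum gives $K=\sum_ib_i\rho^i$ with $b_i\ge0$, $b_0=\mu^2$ and $\sum b_i=s$. Thus $\mu^2\le K\le s$, and so $\theta p/2\le\gamma\le Cp$. Gaussian integration by parts gives
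\[
dK/d\rho=\E[\nabla\max(Z)\cdot\nabla\max(Z')]=p .
\]
Hence $\rho p/K=\sum ib_i\rho^i/\sum b_i\rho^i$. This ratio is nondecreasing, since its derivative in $\ln\rho$ is a variance, and it equals $1/s$ at $\rho=1$. Therefore $sp\cos\theta\le K$, which means $\gamma\le\theta$.

Finally, write $Z'=\cos\theta\,Z+\sin\theta\,Z''$ with $Z''$ independent of $Z$. An index with score gap $\Delta$ overtakes the maximizer of $Z$ with probability $\bbP(\Delta\le\sqrt2\,g\tan\theta)$. By a union bound and Lemma~\ref{lem:psi}(a),
\[
1-p\le\E e^{\sqrt2\mu|g|\tan\theta}-1 ,
\]
which tends to zero with $\theta\sqrt L$.
\end{proof}

The next two proofs use a bound on all subsets of rows. Let
\[
\Lambda=\max_{\bxi\in[n]^m}\ \max_{\emptyset\ne S\subseteq[m]}\ \frac{\big\|\sum_{k\in S}\bx^k_{\xi_k}(\bx^k_{\xi_k})^T\big\|}{d+|S|\ln(emn/|S|)} .
\]
There are at most $(emn/r)^r$ ways to choose $r$ instances from distinct bags. Each choice gives a standard Gaussian $r\times d$ matrix, whose norm exceeds $\sqrt r+\sqrt d+\tau$ with probability at most $e^{-\tau^2/2}$. Take $\tau^2=2r\ln(emn/r)+2r+2t$ and sum over all choices and all $r$. This gives $\bbP(\Lambda>C(1+t))\le e^{-t}$, and so
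\begin{equation}\label{eq:Lambda}
\E\Lambda\le C .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
Let $J=d\ln(emn/d)$, which is at most $m$ by hypothesis. Write $\hat\Sigma_{\bw,\bw'}=\hat\Sigma(\sel(\bw),\sel(\bw'))$. We first show that
\begin{equation}\label{eq:unif}
\E\sup_{\bw,\bw'}\|\hat\Sigma_{\bw,\bw'}-\E\hat\Sigma_{\bw,\bw'}\|\le C\varepsilon_m .
\end{equation}
By symmetrization and a net argument, the left side is at most $(C/m)\,\E\sup|\sum_k\epsilon_kc_k|$. Here the $\epsilon_k$ are independent random signs and
\[
c_k=(\bx^k_{\hat\xi^1_k(\bw)}\cdot\ba)(\bx^k_{\hat\xi^1_k(\bw')}\cdot\bb),
\]
where $\ba,\bb$ range over a $1/4$-net of the sphere of size at most $9^d$.

Condition on the data. The assignment $\sel(\bw)$ is determined by the signs, including zeros, of the $R=m\binom n2$ linear forms $(\bx^k_i-\bx^k_j)\cdot\bw$. An arrangement of $R\ge d$ hyperplanes in $\R^d$ has at most $\sum_{i\le d}2^i\binom Ri\le(2eR/d)^d$ faces. So there are at most $e^{CJ}$ vectors $(c_k)$.

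For each such vector, Cauchy--Schwarz shows that any $r$ of the $|c_k|$ sum to at most $\Lambda(d+r\ln(emn/r))$. The $d$ largest therefore sum to at most $2\Lambda J$. For $r>d$, the $r$th largest is at most $2\Lambda\ln(emn/r)$, so the remaining entries have Euclidean norm at most $C\Lambda L\sqrt m$. Apply the maximal inequality for finitely many sub-Gaussian variables to these remaining parts. We get
\[
\E_\epsilon\sup\Big|\sum_k\epsilon_kc_k\Big|\le2\Lambda J+C\Lambda L\sqrt{mJ}.
\]
Together with \eqref{eq:Lambda}, this proves \eqref{eq:unif}. The same count, applied to the indicators $1\{\hat\xi_k^1(\bw)=\xi_k^*\}$, bounds the expected uniform deviation of the match fraction by $C\sqrt{J/m}$. By Markov's inequality, both uniform deviations are at most $C_\delta\varepsilon_m$ with probability $1-\delta$. This already proves the claim about $f(\bxi)$.

For a fixed unit vector $\bw$, we have $\E\hat\Sigma_{\bw,\bw}=I+(s-1)\bw\bw^T\succeq I/\pi$, which proves the first claim.

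Now let $u=1$. In a single bag, let $i$ be the index selected by $\bw$. Then $\E[(\bx_i\cdot\bw)y]=K$. For $\ba\perp\bw$, condition on the scores along $\bw$, which fixes $i$, and integrate by parts in $\bx_i\cdot\ba$. This gives $\E[(\bx_i\cdot\ba)y]=(\ba\cdot\bv^*)p$. Therefore
\[
(\E\hat\Sigma_{\bw,\bw})^{-1}(\E\hat\Sigma_{\bw,\bv^*})\bv^*=\frac Ks\,\bw+p\,(\bv^*-\cos\theta\,\bw)=:\bar\bv .
\]
The length of $\bar\bv$ lies in $[c,2]$, and its direction is that of $\bw$ rotated towards $\bv^*$ by $\gamma(\theta)\le\theta$. Finally,
\[
\hat\bv(\bxi)-\bar\bv=\hat\Sigma_{\bw,\bw}^{-1}\big[(\hat\Sigma_{\bw,\bv^*}-\E\hat\Sigma_{\bw,\bv^*})\bv^*-(\hat\Sigma_{\bw,\bw}-\E\hat\Sigma_{\bw,\bw})\bar\bv\big]
\]
has norm at most $C_\delta\varepsilon_m$. The angle formula follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
For $S\subseteq[m]$ and a sequence $(a_k)$, write $\|a\|_S^2=m^{-1}\sum_{k\in S}a_k^2$. If $C_0$ is large, the following events hold together with probability at least $1-\delta$.
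\begin{enumerate}
\item[(E1)] $\|X(\bxi)\bh\|_S^2\le\nu\ell\|\bh\|^2$ for all $\bxi$, $\bh$, $\nu\in[\ell^{-8},1]$ and $|S|\le\nu m$.
\item[(E2)] $\hat\Sigma(\bxi^*,\bxi^*)\succeq I/4$ and $\|\bar\bx_{\bxi^*}-\mu\bq^*\|\le\ell^{-4}$.
\item[(E3)] For $\nu\in\{\ell^{-3},\ell^{-8}\}$, fewer than $\nu m/4$ bags have an inactive instance with $\Delta\le4\nu\ell^{-3/2}$.
\item[(E4)] Fewer than $\ell^{-3}m/4$ bags have an inactive instance with $\Delta\le L^{-1/2}$ and $|D|\le\ell^{-5}$.
\item[(E5)] Every inactive instance has $|D|\ge1/(\ell mn^2)$.
\end{enumerate}
For (E1), use \eqref{eq:Lambda} and Markov's inequality to get $\Lambda\le C/\delta$. Then $\Lambda(d/m+\nu\ln(en/\nu))\le\nu\ell$. The first part of (E2) is Lemma~\ref{lem:uniform} at $\bw=\bq^*$. The second follows from
\begin{equation}\label{eq:mean}
\E\|\bar\bx_{\bxi^*}-\mu\bq^*\|^2\le d/m ,
\end{equation}
which holds because $\operatorname{Var}M\le1$. Events (E3) and (E4) fail with probability at most $C/\ell$, by Lemma~\ref{lem:psi}(c) and Markov's inequality. So does (E5), by a union bound over pairs of instances in a bag.

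The rest of the proof is deterministic. For a given assignment, $\bx_k$ and $\bx_k^*$ denote the chosen and the active instance of bag $k$, and $\Delta_k,D_k$ are the gaps of the chosen one.

\emph{The M-step.} Suppose that the set $S$ of mismatched bags has $|S|\le\nu m$, where $\nu\in\{\ell^{-3},\ell^{-8}\}$. By (E1) and (E2),
\[
\hat\Sigma(\bxi,\bxi)\succeq(1/4-\nu\ell)I\succeq I/5,\qquad \|\bar\bx_{\bxi}-\bar\bx_{\bxi^*}\|\le2\nu\sqrt\ell .
\]
Since $\hat\bv(\bxi)-\bv^*=\hat\Sigma(\bxi,\bxi)^{-1}m^{-1}\sum_{k\in S}D_k\bx_k$, we obtain
\begin{equation}\label{eq:M}
\|\hat\bv(\bxi)-\bv^*\|\le5\sqrt{\nu\ell}\,\|D\|_S,\qquad \|\hat\bq_a(\bxi)-\bq^*\|\le\ell^{-2}.
\end{equation}
Also, by (E5),
\begin{equation}\label{eq:stop}
\|D\|_S<1/(\ell m^{3/2}n^2)\quad\Longrightarrow\quad\bxi=\bxi^* .
\end{equation}

\emph{The E-step with $\kappa=1$.} Let $\nu\in\{\ell^{-3},\ell^{-8}\}$, $\|\bw-\bq^*\|\le\nu\ell^{-2}$ and $\bxi=\sel(\bw)$. Since $\bx_k\cdot\bw\ge\bx_k^*\cdot\bw$, we have $0\le\Delta_k\le(\bx_k-\bx_k^*)\cdot(\bw-\bq^*)$. By (E1), every set $S$ of at most $\nu m$ mismatched bags satisfies
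\begin{equation}\label{eq:E1}
\|\Delta\|_S\le2\sqrt{\nu\ell}\,\|\bw-\bq^*\| .
\end{equation}
Suppose that more than $\nu m$ bags were mismatched, and choose $S$ among them with $|S|=\lfloor\nu m\rfloor\ge\nu m/2$. By \eqref{eq:E1}, at most $\nu m/4$ members of $S$ have $\Delta_k>4\nu\ell^{-3/2}$. The others contradict (E3). So at most $\nu m$ bags are mismatched, and \eqref{eq:M} and \eqref{eq:E1} apply to the set of all of them.

\emph{Part (a).} Here $D_k=\Delta_k$. Taking $\nu=\ell^{-3}$ gives
\[
\|\hat\bv(\sel(\bw))-\bv^*\|\le10\ell^{-2}\|\bw-\bv^*\|\le\tfrac12\|\bw-\bv^*\| .
\]
We may iterate this bound. By \eqref{eq:E1}, $\|D\|_S\le2^{-t}$ at step $t$. Since $\ell\le m$, \eqref{eq:stop} applies for all $t\ge C\ln(mn)$.

\emph{Part (b).} Put $\bg=\hat\bq_a(\bxi^{(t)})-\bq^*$ and $\bh=\hat\bv(\bxi^{(t)})-\bv^*$. We prove by induction on $t$ that
\begin{equation}\label{eq:inv}
\|\bg\|\le\ell^{-2},\qquad \|\bh\|^2\le\eta_t\ell^{-3}.
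\end{equation}
For $t=0$, use the E-step above with $\nu=\ell^{-8}$. By (E1), $\|D\|_S\le2\sqrt{\nu\ell}$, so \eqref{eq:M} gives $\|\bh\|\le10\ell^{-7}$. Hence $\ell^{-10}/4\le\eta_0\le\ell^{-10}$, and \eqref{eq:inv} holds.

Assume \eqref{eq:inv} at step $t$, and set $\eta=\eta_t$ and $\nu=\ell^{-3}$. The instance chosen by $\bxi^{(t+1)}$ scores at least as well as the active one. This means that
\[
\eta\Delta_k+(D_k-\bx_k\cdot\bh)^2\le(\bx_k^*\cdot\bh)^2+\eta(\bx_k-\bx_k^*)\cdot\bg .
\]
Use $(a-b)^2\ge a^2/2-b^2$, and sum over any set $S$ of at most $\nu m$ mismatched bags. By (E1) and Cauchy--Schwarz,
\begin{equation}\label{eq:Ek}
\frac1m\sum_{k\in S}\Big(\eta\Delta_k+\frac{D_k^2}2\Big)\le2\nu\ell\|\bh\|^2+2\eta\nu\sqrt\ell\,\|\bg\|\le\frac{\nu\eta}\ell .
\end{equation}
Suppose that more than $\nu m$ bags were mismatched, and again take $|S|=\lfloor\nu m\rfloor$. At least $\nu m/4$ members of $S$ would then satisfy $\eta\Delta_k+D_k^2/2\le4\eta/\ell$. These have $\Delta_k\le4/\ell\le L^{-1/2}$ and $|D_k|\le\sqrt\eta\le\ell^{-5}$, contrary to (E4).

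So \eqref{eq:Ek} applies to the set of all mismatched bags, and $\|D\|_S^2\le2\nu\eta/\ell$. By \eqref{eq:M}, the new query error is at most $\ell^{-2}$, and the new squared value error is at most $50\ell^{-6}\eta\le\eta_{t+1}\ell^{-3}$. This completes the induction. Since $\|D\|_S^2\le\eta_t\le2^{-t}$, \eqref{eq:stop} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basin}]
By Lemma~\ref{lem:p}, $\gamma(\theta)\ge\lambda\theta$ on $[0,\bar\theta]$, where $\lambda=c/(LN)$. Let $m\ge C_1dL^{15}N^2$. Since $N\le n$ and $\varepsilon_m$ is decreasing in $m$,
\[
\varepsilon_m^2\le\frac{C(1+\ln C_1)}{C_1L^{12}N^2}.
\]
Choose $C_1=C_1(\delta)$ so large that Lemmas~\ref{lem:uniform} and~\ref{lem:local} apply and the error in the angle formula is at most $\lambda\ell^{-5}/2$. A step from an angle $\theta\in[\ell^{-5},\bar\theta]$ then ends at an angle of at most $(1-\lambda/2)\theta$. After at most $C\lambda^{-1}\ln\ell\le C_\delta L^2N$ steps, the angle is below $\ell^{-5}$. Normalize the current vector, which does not change its assignment, and apply Lemma~\ref{lem:local}(a).
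\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Let $\theta_t$ be the angle between $\hat\bv(\bxi^{(t)})$ and $\bv^*$. The rows $\bx_k$ of $X=X(\bxi^{(0)})$ are i.i.d.\ standard Gaussian, and $\E[y_k\bx_k]=\bv^*/n$ by integration by parts. Put $\be=\by-X\bv^*/n$, $\bz=X^T\be/m$ and $A=X^TX/m$. Then
\[
\hat\bv(\bxi^{(0)})=\bv^*/n+A^{-1}\bz .
\]
We have $\E\bz=\boldsymbol0$, $\E e_k^2=s-n^{-2}$ and $\E e_k^4\le CL^2$. Hence $\E(\bz\cdot\bv^*)^2\le CL/m$. The component of $\bz$ orthogonal to $\bv^*$ has norm $\|\be\|\chi/m$, where $\chi^2$ is chi-squared with $d-1$ degrees of freedom. By Lemma~\ref{lem:conc} and Markov's inequality, with probability $1-\delta$ we have $\|A^{-1}-I\|\le C_\delta\sqrt{d/m}$ and
\begin{equation}\label{eq:init}
\Big|\hat\bv(\bxi^{(0)})\cdot\bv^*-\frac1n\Big|\le C_\delta\Big(\sqrt{\frac Lm}+\frac{d\sqrt L}m\Big),\qquad
\Big\|\hat\bv(\bxi^{(0)})-\frac{\bv^*}n\Big\|\le C_\delta\sqrt{\frac{dL}m}.
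\end{equation}

(a) Let $m\ge C_1n^2(L+d(\ln L)^2/L)$ with $C_1=C_1(\delta)$ large. By \eqref{eq:init},
\[
\hat\bv(\bxi^{(0)})\cdot\bv^*\ge\frac1{2n},\qquad \tan\theta_0\le\frac{C_\delta L}{\sqrt{C_1}\,\ln L}.
\]
Therefore $\cos\theta_0\ge\rho:=\min\{1/2,\,32\ln L/L\}$. Take $\bar\theta=\arccos\rho$ in Theorem~\ref{thm:basin}. Since $\tan^2(\bar\theta/2)\le1-\rho$ and $\ln n\ge L/4$,
\[
N^2\le n^{2-2\rho}\le n^2\max\{n^{-1},L^{-16}\}\le Cn^2L^{-16}.
\]
Thus $dL^{15}N^2\le Cdn^2/L$, so that theorem applies. It is uniform in the starting vector, and $L^2N\le Cn$. This proves (a).

In the asymptotic regime, \eqref{eq:init} gives $n\,\hat\bv(\bxi^{(0)})\cdot\bv^*\to1$. Also $\|\be\|^2/(ms)\to1$ and $\chi^2/d\to1$ by Chebyshev's inequality, and $\|A^{-1}-I\|\to0$. All these limits are in probability. Hence $\theta_0<\pi/2$ with probability tending to one, and
\begin{equation}\label{eq:theta0}
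\tan^2\theta_0=(1+o_{\bbP}(1))\frac{sdn^2}m=\frac{1+o_{\bbP}(1)}{\alpha_n}.
\end{equation}
Moreover $\varepsilon_m\le n^{-1+o(1)}$.

(b) Lemma~\ref{lem:uniform} gives $f(\bxi^{(1)})=p(\theta_0)+o_{\bbP}(1)$. By \eqref{eq:theta0}, $\theta_0^2L$ tends to $0$ in the first case and to $\infty$ in the second. Lemma~\ref{lem:p} gives both limits.

(c) By \eqref{eq:theta0}, $\theta_0\to\theta_*$, where $\cot\theta_*=\sqrt\alpha$. Thus $\tan(\theta_*/2)=\sqrt{1+\alpha}-\sqrt\alpha$. Fix $\zeta>0$ with $[\theta_*-\zeta,\theta_*+\zeta]\subset(0,\pi/2)$, and put $N_\pm=n^{\tan^2((\theta_*\pm\zeta)/2)}$. Both exponents lie strictly between $0$ and $1$.

For large $n$, Theorem~\ref{thm:basin} applies with $\bar\theta=\theta_*+\zeta$ and gives $T\le N_+n^{o(1)}$. In the other direction, as long as $|\theta_t-\theta_*|\le\zeta$, Lemmas~\ref{lem:p} and~\ref{lem:uniform} give
\[
|\theta_{t+1}-\theta_t|\le C/N_-+C_\delta\varepsilon_m\le2C/N_- .
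\]
The angle starts within $\zeta/2$ of $\theta_*$, and $\theta_T=0$. Hence $T\ge c\zeta N_-$. Both bounds hold with probability at least $1-\delta-o(1)$. Since $\delta$ and $\zeta$ are arbitrary, (c) follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spectral}]
(a) \emph{The signal.} For one bag, let
\[
W=\sum_je^{\bz\cdot\bx_j-\|\bz\|^2/2}\big[(\bx_j-\bz)(\bx_j-\bz)^T-I\big],\qquad
F(\bz)=\E\Big[y\sum_je^{\bz\cdot\bx_j-\|\bz\|^2/2}\Big].
\]
Then $\E W=0$ and $\E[yW]=\nabla^2F(\bz)$. By a change of measure, $F(\bz)$ is $n$ times the mean label of a bag whose first instance is shifted by $\bz$. By Lemma~\ref{lem:psi}(a), that instance is active with probability $\Psi(\bz\cdot\bq^*)/n$. The selection is independent of the components orthogonal to $\bq^*$, so
\[
F(\bz)=uG(\bz\cdot\bq^*)+(\bz\cdot\bv_\perp)\Psi(\bz\cdot\bq^*),\qquad G(x)=n\,\E\max(Z_1+x,Z_2,\dots,Z_n).
\]
Since $G'=\Psi$, differentiating twice gives $\nabla^2F=\bq^*\br^T+\br\bq^{*T}$ with
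\[
\br=\Psi'\bv_\perp+\tfrac12\big(u\Psi'+(\bz\cdot\bv_\perp)\Psi''\big)\bq^* .
\]
The derivatives of $\Psi$ are evaluated at $\bz\cdot\bq^*$.

At $\bz=\boldsymbol0$ we have $\Psi'=\mu$, so $\|\br\|\ge\mu/2$. If $\bz\cdot\bq^*\in[1/4,1/2]$, Lemma~\ref{lem:psi}(b) gives $|\Psi''|\le C\sqrt L\,\Psi'$. Then
\[
\|\bv_\perp\|\Psi'\le\|\br\|,\qquad |u|\Psi'\le2\|\br\|+\|\bv_\perp\||\Psi''|\le C\sqrt L\,\|\br\| .
\]
As $|u|+\|\bv_\perp\|\ge1$, it follows that $\|\br\|\ge c\Psi'/\sqrt L\ge ce^{\mu/4}$.

\emph{The noise.} The label is distributed as $uM+\|\bv_\perp\|g$. By \eqref{eq:max}, both $y_k-\E y_k$ and $y_k-\bar y$ therefore have fourth moment at most $C\varsigma^4$. Let $V$ be the span of $\bq^*,\bv^*,\bz$, and write $\bx^k_j-\bz=\bh_{kj}+\bg_{kj}$ with $\bh_{kj}\in V$ and $\bg_{kj}\in V^\perp$. The weights and the trimming depend only on the $\bh_{kj}$. The $\bg_{kj}$ are standard Gaussian and independent of them. Put
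\[
R^2=\sum_{k,j}a_{kj}^2(1+\|\bh_{kj}\|^2)^2 .
\]
By Cauchy--Schwarz, $\E R^2\le Cm'n\varsigma^2$. We treat the blocks of $H(\bz)$ separately, noting that $\nabla^2F$ vanishes outside the $V\times V$ block.

The trimmed weights have Euclidean norm at most $R$ and largest magnitude at most $R/\sqrt d$. Integrating the tail bound of Lemma~\ref{lem:conc} shows that, given the $\bh_{kj}$, the $V^\perp\times V^\perp$ block has expected norm at most $C\sqrt d\,R/m'$. The off-diagonal block is $\sum\tilde a_{kj}\bh_{kj}\bg_{kj}^T/m'$. Its squared Frobenius norm has conditional mean at most $dR^2/m'^2$.

In the $V\times V$ block, trimming removes $d$ terms, of total norm at most $\sqrt d\,R/m'$ by Cauchy--Schwarz. Without trimming, this block is the restriction to $V$ of
\[
\frac1{m'}\sum_k(y_k-\E y)W_k-(\bar y-\E y)\frac1{m'}\sum_kW_k .
\]
It has at most nine entries. Each corresponding entry of $W_k$ is a sum of $n$ i.i.d.\ centered variables with bounded fourth moments, so its fourth moment is at most $Cn^2$. Each entry of the first average thus has mean given by $\E[yW]$ and variance at most $C\varsigma^2n/m'$. Each entry of the second term has mean absolute value at most $C\varsigma\sqrt n/m'$. Adding these bounds proves (a).

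(b) Rescale so that $\|\br\|=1$. The vectors $\ba_\pm=(\bq^*\pm\br)/\sqrt2$ are orthogonal and satisfy
\[
\bq^*\br^T+\br\bq^{*T}=\ba_+\ba_+^T-\ba_-\ba_-^T,\qquad \ba_++\ba_-=\sqrt2\,\bq^* .
\]
By Weyl's inequality, $\|\bb_+\|$ and $\|\ba_+\|$ differ by at most $\sqrt\epsilon$. If $\|\ba_+\|^2\le4\epsilon$, it follows that $\|\bb_+-\ba_+\|\le5\sqrt\epsilon$.

Otherwise the top eigenvalue $\|\ba_+\|^2$ of the unperturbed matrix is separated from the rest of its spectrum by at least $\|\ba_+\|^2$. By the Davis--Kahan theorem \cite[Theorem 4.5.5]{Ver}, the two unit eigenvectors differ by at most $C\epsilon/\|\ba_+\|^2$, up to sign. For the right sign,
\[
\|\pm\bb_+-\ba_+\|\le\sqrt\epsilon+C\epsilon/\|\ba_+\|\le C\sqrt\epsilon .
\]
The same argument applies to $\bb_-$. So one of the four vectors $\pm\bb_+\pm\bb_-$ is within $C\sqrt\epsilon$ of $\sqrt2\,\bq^*$, and normalizing it proves (b).
\end{proof}

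\begin{proof}[Proof of Theorem~\ref{thm:staged}]
Let $m\ge C_1dn\varsigma^2/L$, where $C_1=C_1(\delta)$ is chosen after $C_0$. By Lemma~\ref{lem:spectral}(a) and Markov's inequality, for any fixed $\bz$ with $\|\bz\|\le1/2$ the error in $H(\bz)$ is at most $C_\delta\sqrt{L/C_1}$, with probability at least $1-\delta/4$.

At $\bz=\boldsymbol0$, the error relative to $\|\br\|$ is at most $C_\delta/\sqrt{C_1}$. For large $C_1$, Lemma~\ref{lem:spectral}(b) shows that the element $\bw'$ of $\mathcal C(H(\boldsymbol0))$ nearest to $\bq^*$ has $\bw'\cdot\bq^*\ge1/2$. This vector is independent of the second half of the bags, so we may apply the same bound at $\bz=\bw'/2$. The relative error is now at most $C_\delta\sqrt{L/C_1}\,e^{-\mu/4}$.

Since $\mu\ge c\sqrt L$, the quantity $L^{21}e^{-\mu/4}$ is bounded uniformly in $n$. For large $C_1$, Lemma~\ref{lem:spectral}(b) therefore provides a candidate $\bw$ with $\|\bw-\bq^*\|\le\ell^{-10}$. Also $m\ge C_1dn/L^2\ge d\ell^{10}$. Lemma~\ref{lem:local}(b) holds for all starting vectors at once, so the run from $\bw$ ends at $\bxi^*$, with zero residual.

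It remains to check that almost surely no other assignment has zero residual. Fix deterministic assignments $\bxi\ne\bxi'$ and a bag $k$ where they differ. In the system $X(\bxi)\bv=X(\bxi')\bv^*$, any $d$ other bags almost surely determine $\bv$. The $k$th equation then requires the Gaussian variable $\bx^k_{\xi'_k}\cdot\bv^*$ to equal a quantity independent of it, which has probability zero. A union over the finitely many pairs $(\bxi,\bxi')$ proves the claim.

The method therefore returns $\bxi^*$, and $\hat\bv(\bxi^*)=\bv^*$. The bound on the query follows from \eqref{eq:mean}, Markov's inequality and $\mu\ge c\sqrt L$.
\end{proof}

\end{document}
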